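# Radau IIA methods with sufficiently many stages are unconditionally energy stable for convex gradient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the $s$-stage Radau IIA method, which has order $2s-1$, never increases the original energy of a convex gradient flow, whatever the time step, provided that $s\le5$ or $s\ge s_0$ for an absolute constant $s_0$. This order is optimal. No $s$-stage Runge–Kutta method with this property has higher order, and for $s\ge3$ no other one has the same order. For the same values of $s$, a semiconvex energy decreases under a step restriction that depends only on its semiconvexity constant. The proof extends the positive definite condition of Shin and Lee to a condition that compares all pairs of stages. We do not compute $s_0$, and the range $5<s<s_0$ remains open.

**Keywords:** Gradient flow; Convex problem; Radau IIA method; Unconditional energy stability; Order barrier

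## 1. Introduction

Many models of relaxation and phase change lead, after discretization in space, to a gradient system

$$\frac{d\Phi}{dt}=-\operatorname{grad}F(\Phi),\qquad \Phi(t)\in\mathbb R^M. \tag{1}$$

Here $F\in C^1(\mathbb R^M)$, and the gradient refers to an inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Along solutions, $\frac{d}{dt}F(\Phi)=-\|\operatorname{grad}F(\Phi)\|^2\le0$.

We call a Runge–Kutta (RK) method *unconditionally energy stable for convex problems* if

$$F(\Phi^{n+1})\le F(\Phi^n) \tag{2}$$

for every $M$, every convex $F$, every $\Delta t>0$ and every solution of the stage equations. We call $F$ *$\nu$-semiconvex*, with $\nu\ge0$, if $F+\frac\nu2\|\cdot\|^2$ is convex.

Shin and Lee [1, Theorem 2] proved (2) for stiffly accurate methods whose row difference matrix has a positive definite symmetric part. A related condition for convex splitting appears in [2]. The examples in [1] reach order four with five stages, and higher orders and better tables were left as open tasks. Multistage variational schemes that dissipate general energies were constructed by Zaitzeff, Esedoğlu and Garikipati [3] up to order three, and by Xu [4] up to order four.

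For the classical algebraically stable methods, the study of gradient systems goes back to Humphries and Stuart [5]. Hairer and Lubich [6] showed that such methods, and Radau IIA in particular, reduce the energy under a step size restriction. They also showed that discrete gradient and averaged vector field methods need no restriction, but do not damp very stiff components. Ramirez and Salgado [7] recently obtained local energy inequalities for B-stable diagonally implicit schemes with two or three stages.

In this paper we ask for the highest order that $s$ stages allow under (2). We prove the following.

- If $s\le5$ or $s\ge s_0$, the Radau IIA method of order $2s-1$ is unconditionally energy stable for convex problems. For these $s$, it also dissipates every $\nu$-semiconvex energy when $\nu\Delta t$ is below an absolute constant (Theorem 3).
- For every $s$, an $s$-stage method that is unconditionally energy stable for convex problems has order at most $2s-1$. For $s\ge3$, equality forces the method to be Radau IIA (Theorem 7).

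Thus, for $p\le9$ and for all large $p$, exactly $\lceil(p+1)/2\rceil$ stages are needed to reach order $p$. We make no claim about the stability of Radau IIA for $5<s<s_0$. The value of $s_0$ that our proof would give is very large.

Three ideas are borrowed. Adding convexity inequalities with nonnegative weights is the basic device of performance estimation [8], and the proof in [1] uses it for consecutive stages. Comparison with a running average of earlier iterates was used by Zamani and Glineur [9] for subgradient methods. Testing the Radau stage equations with modified quadrature weights is classical in the theory of solvability [10, Section IV.14].

Section 2 collects the properties of Radau nodes that we need. Section 3 contains the stability theorem and its proof for large $s$. Section 4 treats solvability and the order barrier. Section 5 settles the cases $s\le5$, and Section 6 concludes.

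## 2. Preliminaries concerning Radau IIA methods

### 2.1. The method

An RK method with coefficients $\mathbf A$, $\mathbf b$ and $\mathbf c=\mathbf A\mathbf 1$ sets $\Phi_0=\Phi^n$ and computes

$$\Phi_i=\Phi_0-\Delta t\sum_{j=1}^sa_{ij}\operatorname{grad}F(\Phi_j),\qquad 
\Phi^{n+1}=\Phi_0-\Delta t\sum_{j=1}^sb_j\operatorname{grad}F(\Phi_j). \tag{3}$$

Order is meant in the usual sense of the rooted tree conditions.

Let $P_n$ be the Legendre polynomial on $[0,1]$ with $P_n(1)=1$, and put $R=P_s-P_{s-1}$ and $S=P_s+P_{s-1}$. The Radau IIA nodes $0<c_1<\dots<c_s=1$ are the zeros of $R$. If $l_1,\dots,l_s$ are their Lagrange polynomials, then $a_{ij}=\int_0^{c_i}l_j$ and $b_j=a_{sj}$. Hence $\Phi^{n+1}=\Phi_s$. The quadrature is exact up to degree $2s-2$, and the method has order $2s-1$ [10, Section IV.5].

Put $c_0=0$, $I_m=(c_{m-1},c_m)$ and $h_m=|I_m|$. The row difference matrix $\widetilde{\mathbf A}$ of [1] has the entries $\tilde a_{mi}=\int_{I_m}l_i$.

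For $u=(u_0,\dots,u_s)\in\mathbb R^{s+1}$, we denote by $g_i$ the derivative at $c_i$ of the polynomial of degree at most $s$ that takes the values $u_j$ at $c_j$. Then

$$u_m-u_{m-1}=\sum_{i=1}^s\tilde a_{mi}g_i. \tag{4}$$

The increments on the left are arbitrary, so $\widetilde{\mathbf A}$ is invertible. If $u$ is one component of $(\Phi_0,\dots,\Phi_s)$, then $g_i$ is the same component of $-\Delta t\operatorname{grad}F(\Phi_i)$.

### 2.2. Nodes and weights

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Let $s\ge2$, $\pi_i=P_{s-1}(c_i)$ and $d_i=1-c_i+s^{-2}$. We use the following classical facts:

$$xR'=sS,\qquad (1-x)S'=-sR,\qquad b_i=\frac{c_i}{s^2\pi_i^2}, \tag{5}$$

$$b_i\asymp h_i\asymp\frac{\sqrt{c_id_i}}{s}\quad(1\le i\le s),\qquad h_{i+1}\asymp h_i,\quad c_{i+1}\asymp c_i\quad(1\le i<s), \tag{6}$$

$$c_m\le b_1+\dots+b_m\le c_{m+1}\qquad(1\le m<s). \tag{7}$$

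For (5), see [11, Section 4.7] and [12, 25.4.31]. The estimates (6) are the standard bounds for the zeros and Christoffel numbers of the Jacobi polynomial $P^{(1,0)}_{s-1}$ [11, Sections 8.9 and 15.3], [13], together with $b_s=s^{-2}$. The inequalities (7) are those of Chebyshev, Markov and Stieltjes [14, Section I.5].

From (5) and (6) we obtain

$$|\pi_i|\asymp s^{-1/2}(c_i/d_i)^{1/4}\lesssim1,\qquad \sum_{m\ne i}\frac{h_m}{|c_i-c_m|}\lesssim\int_0^1\frac{dx}{|x-c_i|+s^{-2}}\lesssim\log s. \tag{8}$$

### 2.3. Projection of step functions

For $1\le i,m\le s$, define $E_{im}=b_i^{-1}\int_{c_m}^1l_i-\mathbf 1_{\{m<i\}}$. Summation by parts gives, for any numbers $\Theta_1,\dots,\Theta_s$,

$$\frac1{b_i}\sum_{m=1}^s\tilde a_{mi}\Theta_m=\Theta_i+\sum_{m=1}^{s-1}E_{im}(\Theta_{m+1}-\Theta_m). \tag{9}$$

**Lemma 1.** *We have $|E_{im}|\lesssim1$ for all $i,m$. For $m\ne i$,*

$$|E_{im}|\lesssim\frac{|\pi_i\pi_m|\,d_m}{|c_i-c_m|}. \tag{10}$$

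**Proof.** By (5), $l_i(x)/b_i=s\pi_iR(x)/(2(x-c_i))$. If $m<i$, this gives

$$E_{im}=-\frac{\pi_i}2\int_0^{c_m}\frac{1-x}{c_i-x}\,S'(x)\,dx.$$

The fraction is positive and nondecreasing. The polynomial $S$ is monotone on each $I_n$, with $S(0)=0$ and $S(c_n)=2\pi_n$. Hence $|S|\lesssim|\pi_m|$ on $[0,c_m]$ by (8). Integration by parts yields (10).

If $m>i$, let $U=s(1-x)S+xR$. Then $U'=(1-s^2)R$, so

$$E_{im}=\frac{s\pi_i}{2(1-s^2)}\int_{c_m}^1\frac{U'(x)}{x-c_i}\,dx.$$

The polynomial $U$ is monotone on each $I_n$, and $U(c_n)=2s(1-c_n)\pi_n$. By (6) and (8), for $x\in[c_m,1]$,

$$|U(x)|\lesssim s|\pi_m|d_m\Big(\frac x{c_m}\Big)^{1/4}\le s|\pi_m|d_m\Big(\frac{x-c_i}{c_m-c_i}\Big)^{1/4}.$$

Integration by parts again yields (10).

The right side of (10) is bounded. Indeed, if $d_i\ge d_m/2$, then $|\pi_i\pi_m|d_m\lesssim\sqrt{h_ih_m}\lesssim|c_i-c_m|$. Otherwise $|c_i-c_m|\ge d_m/2$.

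Finally, $E_{ss}=0$. For $i<s$, the identity $\int_0^1l_i^2=b_i$ gives $|E_{ii}-E_{i,i+1}|\le\sqrt{h_{i+1}/b_i}\lesssim1$. □

## 3. Unconditionally energy stable Radau IIA methods

We begin with a condition that allows every stage to be compared with every other stage.

**Condition WPD (Weighted Positive Definiteness).** *The method satisfies this condition with constant $\eta>0$ if there are numbers $\lambda_{ij}\ge0$, for $1\le i\le s$ and $0\le j\le s$, such that every $u\in\mathbb R^{s+1}$ satisfies*

$$\sum_{i,j}\lambda_{ij}(u_i-u_j)=u_s-u_0, \tag{11}$$

$$Q(u):=\sum_{i,j}\lambda_{ij}\,g_i(u_i-u_j)\ge\eta\Big[(u_s-u_0)^2+\sum_{i,j}\lambda_{ij}(u_i-u_j)^2\Big]. \tag{12}$$

**Remark 1.** Take $\lambda_{i,i-1}=1$ and all other weights zero. Then $Q=\sum_{i,j}\tilde a_{ij}g_ig_j$. Thus the positive definite condition of [1] implies Condition WPD for some $\eta>0$.

**Lemma 2.** *Assume Condition WPD. If $F$ is $\nu$-semiconvex and $\nu\Delta t\le2\eta$, then every solution of (3) satisfies*

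$$F(\Phi^{n+1})+\frac{\eta}{\Delta t}\|\Phi^{n+1}-\Phi^n\|^2\le F(\Phi^n). \tag{13}$$

**Proof.** Apply (11) to $u_i=F(\Phi_i)$ and use semiconvexity. This gives

$$F(\Phi_s)-F(\Phi_0)\le\sum_{i,j}\lambda_{ij}\Big(\langle\operatorname{grad}F(\Phi_i),\Phi_i-\Phi_j\rangle+\frac\nu2\|\Phi_i-\Phi_j\|^2\Big).$$

Now apply (12) to each component of the stages in an orthonormal basis, and add. □

**Theorem 3 (Unconditional Energy Stability).** *There are absolute constants $s_0\in\mathbb N$ and $\eta>0$ with the following property. Let $s\le5$ or $s\ge s_0$, let $F\in C^1(\mathbb R^M)$ be $\nu$-semiconvex, and let $\nu\Delta t\le2\eta$. Then every step of the $s$-stage Radau IIA method satisfies (13). In particular, if $F$ is convex, then (13) holds for every $\Delta t>0$.*

By Lemma 2 and Remark 1, the theorem follows from Section 5 for $s\le5$, and from the next proposition for large $s$.

**Proposition 4.** *For all sufficiently large $s$, the Radau IIA method satisfies Condition WPD with a constant $\eta$ independent of $s$.*

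The rest of this section proves the proposition.

### 3.1. Parameters and a weighted inequality

Let $0<\delta\le1/48$. Its value is fixed in Section 3.4. From now on, estimates hold when $s$ exceeds a threshold that depends on $\delta$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do **not** depend on $\delta$. The symbol $o(1)$ refers to $s\to\infty$, uniformly in all indices.

Put

$$L=\log s,\qquad \varepsilon=s^{-2/(1+\delta)},\qquad K=L\varepsilon^{-\delta},$$

and define the following functions of $x\in[0,1]$:

$$z=1+\varepsilon-x,\quad f=z^{-\delta},\quad \kappa=\frac Kz,\quad \Gamma=\frac Kf,\quad H=\frac{\kappa\Gamma}{z},\quad k=s\sqrt z,\quad \tau=zk^{-1/4}.$$

A subscript $j$ on one of these functions means its value at $c_j$.

We have $d_j\le z_j$, $k\ge s^{\delta/(1+\delta)}$ and $\Gamma=L(z/\varepsilon)^\delta\le Lk^{1/24}$. Therefore

$$h_j\lesssim\frac{z_j}{k_j}\ \ (j\ge1),\qquad \Gamma\ge L,\qquad L^3\Gamma^3k^{-1/4}=o(1),\qquad b_s\kappa_s=L. \tag{14}$$

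In particular, $z$ varies by a factor $1+o(1)$ on each $I_j$. We may thus estimate sums of the form $\sum h_jz_j^a$ by the corresponding integrals, and we do so without further comment.

Define $\theta_1,\dots,\theta_s$ by

$$\sum_{m=1}^s\tilde a_{mi}\theta_m=b_i\kappa_i\qquad(1\le i\le s). \tag{15}$$

Summing over $i$ gives $\sum_mh_m\theta_m=\sum_ib_i\kappa_i$.

**Lemma 5.** *We have*

$$\theta_m=\kappa_m\big(1+O(k_m^{-1})\big),\qquad |\theta_{m+1}-\theta_m|\lesssim\frac{h_m\kappa_m}{z_m},\qquad \Big|\sum_{m\le n}(b_m\kappa_m-h_m\theta_m)\Big|\lesssim\frac K{k_n}. \tag{16}$$

*Moreover, if $v_i=u_i-w$ for some $w\in\mathbb R$, then*

$$\sum_{i=1}^sb_i\kappa_ig_iu_i\ge\frac12\sum_{m=1}^s\theta_m(u_m^2-u_{m-1}^2)-s^{-3}\max_{0\le i\le s}v_i^2. \tag{17}$$

**Proof.** In this proof, $i$ and $j$ range over $0,\dots,s$, and $b_0=0$. Let $\omega=xR$. By (5), $b_i\,\omega'(c_i)^2=4c_i$, and also $|\omega'(0)|=2$.

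Write $g_i=\sum_jD_{ij}u_j$. The rows of $D$ sum to zero, and

$$D_{ij}=\frac{\omega'(c_i)}{\omega'(c_j)(c_i-c_j)}\quad(i\ne j),\qquad D_{jj}=\frac{\omega''(c_j)}{2\omega'(c_j)}=\frac1{2c_j}\quad(0<j<s).$$

Set $N_{ij}=b_i\kappa_iD_{ij}$, $q_i=1/(\omega'(c_i)z_i)$ and $K'=4K(1+\varepsilon)$. Since $x\kappa=K(1+\varepsilon)/z-K$, we find

$$N_{ij}+N_{ji}=K'q_iq_j\qquad(i\ne j). \tag{18}$$

By partial fractions, $\sigma:=\sum_iq_i=1/\omega(1+\varepsilon)$. Here

$$\omega(1+\varepsilon)=2s\varepsilon\prod_{i<s}\Big(1+\frac{\varepsilon}{1-c_i}\Big).$$

By (6), the number of factors that are at least $2$ is $\gtrsim s\sqrt\varepsilon$. Hence $\sigma$ decays faster than every power of $s$. Since $|q_i|\lesssim1/\varepsilon$, the same is true of $K'\sigma\sum_i|q_i|$.

By (4) and (15), every $u$ satisfies

$$\sum_{i,j}N_{ij}u_j=\sum_{m=1}^s\theta_m(u_m-u_{m-1}). \tag{19}$$

Compare the coefficients of $u_j$ for $j<s$, with $\theta_0=0$. Using (18) and the zero row sums, we get $\theta_j-\theta_{j+1}=K'q_j(\sigma-q_j)+2N_{jj}$. That is,

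$$\theta_1=\kappa_0-K'\sigma q_0,\qquad \theta_{j+1}-\theta_j=\frac{Kb_j}{z_j^2}-K'\sigma q_j\quad(0<j<s). \tag{20}$$

This proves the second estimate in (16).

By (7) and summation by parts, for $a=1,2$,

$$\Big|\sum_{m=1}^n(b_m-h_m)z_m^{-a}\Big|\lesssim h_nz_n^{-a}+\sum_{m=1}^nh_m^2z_m^{-a-1}\lesssim\frac{z_n^{1-a}}{k_n}.$$

The sum $\sum_{m\le n}h_mz_m^{-a}$ differs from $\int_0^{c_n}z^{-a}$ by an error of the same size. The case $a=2$ and (20) give the first estimate in (16). The case $a=1$, together with $\sum_{m\le n}h_m\kappa_m/k_m\lesssim K/k_n$, gives the third.

Finally, apply (19) to the vector $(u_j^2)$ and use (18):

$$2\sum_ib_i\kappa_ig_iu_i-\sum_m\theta_m(u_m^2-u_{m-1}^2)=-\sum_{i,j}N_{ij}(u_i-u_j)^2=K'\Big(\sum_iq_iv_i\Big)^2-K'\sigma\sum_iq_iv_i^2.$$

This proves (17). □

### 3.2. Construction of the weights

From here on, unless a range is stated, $i,m,n$ run over $1,\dots,s$ and $j$ runs over $0,\dots,s$. We set $h_0=1$.

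**A long range matrix.** Define

$$B_j=\frac{h_jf_j}{z_j^2},\qquad \chi_{mj}=\min\Big(1,\frac{z_j}{z_m}\Big)^{5/4},\qquad \beta_{mj}=\frac{B_j\chi_{mj}}L.$$

Note that $h_jH_j=\Gamma_j^2B_j$. The increment $\beta_{m+1,j}-\beta_{mj}$ vanishes for $j\le m$. For $j>m$, it is nonnegative and $\lesssim L^{-1}B_jh_mz_j^{5/4}z_m^{-9/4}$. Summing powers of $z$, we obtain

$$\sum_j\beta_{mj}\lesssim\frac{f_m}{Lz_m},\qquad \sum_mh_m\beta_{mj}\lesssim\frac{B_jz_j}L,\qquad \sum_j(\beta_{m+1,j}-\beta_{mj})\lesssim\frac{B_m}L, \tag{21}$$

$$\sum_{m\le n<j}h_m\beta_{mj}+\sum_{j\le n<m}h_m\beta_{mj}\lesssim\frac{f_n}L. \tag{22}$$

In (22), $n$ is fixed and both sums run over $m$ and $j$.

**A short range matrix.** On $[0,1]^2$ define

$$G(x,y)=L\,H(\xi)\Big(1-\frac{|x-y|}{\tau(\xi)}\Big)_+,\qquad \xi=\frac{x+y}2.$$

This kernel is symmetric and Lipschitz. On its support, $z(x)/z(y)=1+o(1)$ and

$$G\lesssim LH,\qquad |G_x|\lesssim LH/\tau,\qquad |G_x+G_y|\lesssim LH/z \tag{23}$$

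almost everywhere. Put $\mu_{m0}=0$ and $\mu_{mn}=\int_{I_n}G(c_{m-1},y)\,dy$. Since $h_n=o(\tau_n)$,

$$0\le\mu_{mn}\lesssim Lh_nH_n,\qquad |\mu_{m+1,n}-\mu_{mn}|\lesssim Lh_mh_nH_n/\tau_n. \tag{24}$$

Both quantities in (24) vanish unless $|c_m-c_n|\le3\tau_n$. In the other direction,

$$\mu_{mn}\gtrsim Lh_nH_n\qquad\text{if }|c_m-c_n|\le\tau_n/4. \tag{25}$$

**A running average.** Put $\rho_m=f'(c_m)=\delta f_m/z_m$ and $\alpha_m=\theta_m-\rho_m-\sum_j\beta_{mj}$. Since $f\le K/L$, (16) and (21) give

$$\alpha_m=(1+o(1))\kappa_m,\qquad |\alpha_{m+1}-\alpha_m|\lesssim h_m\kappa_m/z_m. \tag{26}$$

Next define

$$r_n=b_n\kappa_n-\sum_mh_m(\beta_{mn}+\mu_{mn}),$$

$$\phi_n=\sum_{m\le n}(h_m\rho_m+b_m\kappa_m-h_m\theta_m)+\sum_{m\le n<j}h_m\beta_{mj}-\sum_{j\le n<m}h_m\beta_{mj},$$

$$p_0=1,\qquad p_n=\frac{r_n}{1+\phi_n}\quad(n<s),\qquad p_s=\frac{r_s-1}{\phi_s}.$$

By (24), $\sum_mh_m\mu_{mn}\lesssim Lh_nH_n\tau_n=h_n\kappa_nL\Gamma_nk_n^{-1/4}$. With (14) and (21), this gives $r_n=(1+o(1))b_n\kappa_n$.

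By (16), (22) and $K/k_n=o(f_n)$, we have $1+\phi_n=(1+o(1))f_n$. Both $b_s\kappa_s$ and $f_s$ tend to infinity. Hence, for all $1\le n\le s$,

$$p_n=(1+o(1))\frac{b_n\Gamma_n}{z_n},\qquad \frac{Lh_n}{z_n}\lesssim p_n=o(1),\qquad \kappa_np_n\asymp h_nH_n. \tag{27}$$

The upper bound $p_j\lesssim h_j\Gamma_j/z_j$ also holds for $j=0$.

Given $u$, define

$$w_0=w_1=u_0,\qquad e_j=u_j-w_j,\qquad w_{n+1}=w_n+p_ne_n.$$

For $1\le m\le s+1$, the number $w_m=\sum_jW_{mj}u_j$ is a convex combination. Its coefficients are $W_{mj}=p_j\prod_{j<n<m}(1-p_n)$ for $j<m$, and $W_{mj}=0$ otherwise. By (27), $p_n\ge2\log(z_{n-1}/z_n)$. Therefore, with $z_{s+1}=\varepsilon$,

$$W_{mj}\lesssim p_j(z_m/z_j)^2. \tag{28}$$

**The weights.** Define the matrix $\Theta$ by

$$(\Theta u)_m=\alpha_mw_m+\rho_mw_{s+1}+\sum_j\beta_{mj}u_j+\sum_n\mu_{mn}e_n. \tag{29}$$

Its entries are

$$\Theta_{mj}=\alpha_mW_{mj}+\rho_mW_{s+1,j}+\beta_{mj}+\mu_{mj}-\sum_n\mu_{mn}W_{nj}. \tag{30}$$

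We take

$$\lambda_{ij}=\sum_m\tilde a_{mi}\Theta_{mj}.$$

Informally, the first term of (29) produces the dissipation, and the second allows $p_s>0$ at the last stage. The last two terms absorb the oscillations of the Lagrange polynomials.

We now verify (11). Taking $u$ constant in (29) shows that $\sum_j\Theta_{mj}=\theta_m$. Hence $\sum_j\lambda_{ij}=b_i\kappa_i$ by (15). Since $\sum_i\tilde a_{mi}=h_m$,

$$\sum_{i,j}\lambda_{ij}(u_i-u_j)=\sum_ib_i\kappa_iu_i-\sum_mh_m(\Theta u)_m.$$

Insert $u_j=w_j+e_j$ and $w_j=u_0+\sum_{n<j}p_ne_n$. The terms in $u_0$ cancel, because $\sum_mh_m\theta_m=\sum_mb_m\kappa_m$. What remains is

$$\sum_n(r_n-\phi_np_n)e_n=\sum_{n<s}p_ne_n+e_s=u_s-u_0.$$

This is (11).

### 3.3. Positivity of the weights

We show that

$$\frac{\lambda_{ij}}{b_i}=\alpha_iW_{ij}+\rho_iW_{s+1,j}+(1+o(1))(\beta_{ij}+\mu_{ij}). \tag{31}$$

In particular, $\lambda_{ij}>0$. Put $\psi_{mj}=\min(1,z_j/z_m)^2$.

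*Step 1: two consequences of Lemma 1.* We claim that

$$\sum_{m<s}|E_{im}|h_m\psi_{mj}\lesssim Lz_jk_j^{-1/2}\chi_{ij}, \tag{32}$$

$$|E_{ij}|\lesssim k_j^{-1/4}\chi_{ij}\qquad\text{if }j\ge1\text{ and }|c_i-c_j|>\tau_j/4. \tag{33}$$

By (8) and (10), for $m\ne i$,

$$|E_{im}|\lesssim\frac{|\pi_i|\,s^{-1/2}z_m^{3/4}}{|c_i-c_m|}.$$

Suppose first that $z_i\le4z_j$, so that $\chi_{ij}\asymp1$. Use $|\pi_i|\lesssim1$, $z_m^{3/4}\psi_{mj}\le z_j^{3/4}$ and (8). The terms with $m\ne i$ contribute $O(Ls^{-1/2}z_j^{3/4})=O(Lz_jk_j^{-1/2})$. The term $m=i$ is $O(z_j/k_j)$. Also, (33) follows from $s^{-1/2}z_j^{3/4}/\tau_j=k_j^{-1/4}$.

Suppose next that $z_i>4z_j$. Then $d_i\asymp z_i$, so $|\pi_i|\lesssim s^{-1/2}z_i^{-1/4}$. For $z_m\le z_i/2$, we get

$$|E_{im}|\lesssim s^{-1}z_m^{3/4}z_i^{-5/4}.$$

Taking $m=j$ gives (33). Since $\sum_mh_mz_m^{3/4}\psi_{mj}\lesssim z_j^{7/4}$, these indices contribute $O(z_j\chi_{ij}/k_j)$ to (32).

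For $z_m>z_i/2$, we have $z_m^{3/4}\psi_{mj}\lesssim z_j^2z_i^{-5/4}$. By (8), these indices, including $m=i$, contribute $O(Ls^{-1}z_j^2z_i^{-3/2})=O(Lz_j\chi_{ij}/k_j)$. This proves (32).

*Step 2: increments of $\Theta$.* We claim that, for $m<s$,

$$|\Theta_{m+1,j}-\Theta_{mj}|\lesssim h_jH_j\mathbf 1_{\{m=j\}}+L\Gamma_j^3k_j^{1/4}\frac{B_j}{z_j}\,h_m\psi_{mj}. \tag{34}$$

We treat the five terms of (30) in order. We use $H_jp_j\lesssim\Gamma_j^3B_j/z_j$, and the fact that $H_mz_m^2\lesssim H_jz_j^2$ when $z_m\lesssim z_j$.

1. The increment of $\alpha_mW_{mj}$ is zero for $m<j$. For $m=j$, it is $\alpha_{j+1}p_j\lesssim h_jH_j$. For $m>j$, (26)–(28) bound it by
$$|\alpha_{m+1}(1-p_m)-\alpha_m|W_{mj}\lesssim h_mH_mW_{mj}\lesssim h_mH_jp_j.$$
2. The increment of $\rho_mW_{s+1,j}$ is $\lesssim h_mKz_m^{-2}\,p_j\varepsilon^2z_j^{-2}\le h_mH_jp_j\psi_{mj}$.
3. The increment of $\beta_{mj}$ is $\lesssim B_jh_m\psi_{mj}/z_j$.
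4. The increment of $\mu_{mj}$ vanishes unless $z_m\asymp z_j$. By (24), it is $\lesssim L\Gamma_j^2k_j^{1/4}B_jh_m/z_j$.
5. In the increment of $\sum_n\mu_{mn}W_{nj}$, only indices with $n>j$ and $z_n\asymp z_m$ occur. It therefore vanishes unless $z_m\lesssim z_j$. By (24) and (28), it is $\lesssim Lh_mH_mp_j(z_m/z_j)^2\lesssim Lh_mH_jp_j$.

This proves (34).

*Step 3: conclusion.* As in item 5, the sum $\sum_n\mu_{in}W_{nj}$ vanishes unless $z_i\lesssim z_j$. In that case it is

$$\lesssim LH_j\tau_jp_j\lesssim L\Gamma_j^3k_j^{-1/4}B_j=o(\beta_{ij}).$$

Now apply (9) to the $j$th column of $\Theta$. By (32) and (14), the second term of (34) causes an error

$$O\big(L^2\Gamma_j^3k_j^{-1/4}B_j\chi_{ij}\big)=o(\beta_{ij}).$$

The first term of (34) occurs only for $1\le j<s$, and causes an error $O(h_jH_j|E_{ij}|)$. If $|c_i-c_j|\le\tau_j/4$, this is $O(\mu_{ij}/L)$ by Lemma 1 and (25). Otherwise it is $O(\Gamma_j^2k_j^{-1/4}B_j\chi_{ij})=o(\beta_{ij})$ by (33). This proves (31).

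### 3.4. The dissipation inequality

Put $v_j=u_j-w_{s+1}$ and

$$\mathcal D=\kappa_se_s^2+\sum_nh_nH_ne_n^2,\qquad \mathcal V=\sum_jB_jv_j^2.$$

We prove (12) by showing that $Q\gtrsim\mathcal D$, and that the bracket in (12) is $\lesssim\mathcal D$.

*Step 1: a Hardy inequality.* We have $v_j=e_j-\sum_{n\ge j}p_ne_n$, with $e_0=0$. Also, $p_n^2/h_n\asymp h_nH_n/f_n$. By the Cauchy–Schwarz inequality and $\sum_{n\ge j}h_nz_n^{-1/2}\lesssim z_j^{1/2}$,

$$\Big(\sum_{n\ge j}p_ne_n\Big)^2\lesssim z_j^{1/2}\sum_{n\ge j}\frac{z_n^{1/2}}{f_n}\,h_nH_ne_n^2.$$

Multiply by $B_j$ and sum over $j$. Since $\sum_{j\le n}B_jz_j^{1/2}\lesssim f_nz_n^{-1/2}$ and $B_j\le h_jH_j$, we obtain

$$\mathcal V\lesssim\mathcal D. \tag{35}$$

*Step 2: the lower bound for $Q$.* By (4),

$$Q(u)=\sum_ib_i\kappa_ig_iu_i-\sum_m(u_m-u_{m-1})(\Theta u)_m.$$

We apply (17) and (29). Since $B_j\gtrsim s^{-2}$, the last term of (17) is $o(\mathcal V)$. Hence $Q\ge Q_1+Q_2+Q_3+Q_4-o(\mathcal V)$, where

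$$Q_1=\frac12\sum_m\alpha_m\big[(u_m-w_m)^2-(u_{m-1}-w_m)^2\big],\qquad Q_2=\frac12\sum_m\rho_m(v_m^2-v_{m-1}^2),$$

$$Q_3=\frac12\sum_{m,j}\beta_{mj}\big[(v_m-v_j)^2-(v_{m-1}-v_j)^2\big],\qquad Q_4=-\sum_{m,n}(u_m-u_{m-1})\mu_{mn}e_n.$$

Since $u_0=w_1$ and $u_m-w_{m+1}=(1-p_m)e_m$,

$$Q_1=\frac12\alpha_se_s^2+\frac12\sum_{m<s}\big[\alpha_m-(1-p_m)^2\alpha_{m+1}\big]e_m^2.$$

By (26) and (27), the bracket equals $(2+o(1))\kappa_mp_m\asymp h_mH_m$. Also, $h_sH_s\lesssim\kappa_s$. Therefore $Q_1\gtrsim\mathcal D$.

In $Q_2$ and $Q_3$, we sum by parts and drop the nonnegative terms at $m=s$. We have $\rho_1\lesssim\delta B_0$ and $\rho_{m+1}-\rho_m\lesssim\delta B_m$. Using also (21) and $\beta_{sj}=B_j/L$, we get

$$Q_2\ge-\frac12\rho_1v_0^2-\frac12\sum_{m<s}(\rho_{m+1}-\rho_m)v_m^2\ge-C\delta\,\mathcal V,$$

$$Q_3\ge-\sum_j\beta_{sj}v_j^2-v_0^2\sum_j\beta_{1j}-\sum_{m<s}v_m^2\sum_j(\beta_{m+1,j}-\beta_{mj})\ge-\frac CL\,\mathcal V.$$

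For $Q_4$, let $\bar e=e_n$ on $I_n$, and put $\mathcal M(x)=\int_0^1G(x,y)\bar e(y)\,dy$. Then $\sum_n\mu_{mn}e_n=\mathcal M(c_{m-1})$. Moreover, $u_m-u_{m-1}=e_m-e_{m-1}+p_{m-1}e_{m-1}$. Summation by parts and the symmetry of $G$ give

$$Q_4=\frac12\iint(G_x+G_y)\,\bar e(x)\bar e(y)\,dx\,dy-e_s\mathcal M(1)-\sum_{m<s}\sum_np_m\mu_{m+1,n}e_me_n.$$

The first and last terms involve only pairs of points at distance $O(\tau)$. We use (23), (24), (27) and $|ab|\le a^2+b^2$. In absolute value, these two terms are then $\lesssim\max(Lk^{-1/4})\,\mathcal D$ and $\lesssim\max(L\Gamma k^{-1/4})\,\mathcal D$, respectively.

For the middle term, the Cauchy–Schwarz inequality gives

$$\mathcal M(1)^2\lesssim L^2H_s\tau_s\,\mathcal D=L^2\Gamma_sk_s^{-1/4}\kappa_s\,\mathcal D.$$

Since $\kappa_se_s^2\le\mathcal D$, it follows from (14) that $Q_4=o(\mathcal D)$.

Together with (35), these bounds give

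$$Q\ge\big(C_1-C_2\delta-o(1)\big)\mathcal D$$

with absolute constants $C_1,C_2>0$. We now fix $\delta=\min\{1/48,\,C_1/(2C_2)\}$. Then $Q\gtrsim\mathcal D$ for all large $s$.

*Step 3: the right side of (12).* Since $v_s=(1-p_s)e_s$, we have $(u_s-u_0)^2=(v_s-v_0)^2\lesssim\mathcal D$.

Put $T_m=\sum_jW_{mj}(u_j-w_m)^2$. Then $T_1=0$ and $T_{m+1}=(1-p_m)(T_m+p_me_m^2)$. Hence, by (28),

$$T_m\le\sum_nW_{mn}e_n^2\lesssim z_m^2\sum_{n<m}p_ne_n^2z_n^{-2}.$$

By (31), it suffices to bound the following four sums.

For the first, $\kappa\lesssim H$ and $Kp_n\lesssim h_nH_n$ give

$$\sum_{i,j}h_i\kappa_iW_{ij}(u_i-u_j)^2=\sum_ih_i\kappa_i(e_i^2+T_i)\lesssim\mathcal D+K\sum_np_ne_n^2\lesssim\mathcal D.$$

For the second, $h_i\rho_i\lesssim B_i$ and $\sum_ih_i\rho_i\lesssim K$ give

$$\sum_{i,j}h_i\rho_iW_{s+1,j}(u_i-u_j)^2=\sum_ih_i\rho_i(v_i^2+T_{s+1})\lesssim\mathcal V+K\sum_np_ne_n^2\lesssim\mathcal D.$$

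For the third, (21) gives $\sum_{i,j}h_i\beta_{ij}(v_i-v_j)^2\lesssim\mathcal V\lesssim\mathcal D$.

For the fourth, suppose that $\mu_{ij}\ne0$. The numbers $p_n$ with $n$ between $i$ and $j$ have sum $O(\Gamma_jk_j^{-1/4})=o(1)$. Therefore

$$(u_i-u_j)^2\lesssim e_i^2+e_j^2+\sum_{n\text{ between }i,\,j}p_ne_n^2.$$

By (24) and (14),

$$\sum_{i,j}h_i\mu_{ij}(u_i-u_j)^2\lesssim\sum_nLH_n\big(\tau_nh_n+\tau_n^2p_n\big)e_n^2\lesssim\mathcal D.$$

Thus (12) holds with an absolute constant $\eta$. This proves Proposition 4. □

**Remark 2.** The constant $\eta$ does not depend on $M$ or on any upper bound for the Hessian of $F$. For example, a finite difference Allen–Cahn energy with potential $\frac14(\phi^2-1)^2$ is $1$-semiconvex in the discrete $L^2$ inner product. For the values of $s$ in Theorem 3, it therefore decreases whenever $\Delta t\le2\eta$, on every mesh.

## 4. Unique solvability and maximal order

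The stage equations are well posed in the setting of Theorem 3, once we decrease $\eta$ so that $\eta<1/4$. This is classical [10, Section IV.14], and we recall the short argument.

**Proposition 6 (Unique Solvability).** *If $F\in C^1(\mathbb R^M)$ is $\nu$-semiconvex and $\nu\Delta t<1/2$, then the Radau IIA stage equations have exactly one solution, for every $s$.*

**Proof.** Let $u(x)$ be a polynomial of degree at most $s$ with $u(0)=0$. Exactness of the quadrature gives

$$\sum_i\frac{b_i}{c_i}g_iu_i=\int_0^1\frac{uu'}x\,dx=\frac12u(1)^2+\frac12\int_0^1\frac{u^2}{x^2}\,dx\ge\frac12\sum_i\frac{b_i}{c_i}u_i^2.$$

Hence the continuous map $\Psi\mapsto\mathbf A^{-1}\Psi+\Delta t\,(\operatorname{grad}F(\Phi_0+\Psi_i))_i$ is strongly monotone for the inner product with weights $b_i/c_i$. It therefore has exactly one zero. □

Next we show that the order in Theorem 3 cannot be improved.

**Theorem 7 (Maximal Order).** *An $s$-stage RK method that is unconditionally energy stable for convex problems has order $p\le2s-1$. If $p=2s-1$ and $s\ge3$, it is the Radau IIA method, up to the numbering of the stages.*

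**Proof.** First, $\Phi^{n+1}$ lies in the convex hull of $\Phi_0,\dots,\Phi_s$ in every step for a convex $F$. Otherwise there is an affine function $\ell$ with $\ell(\Phi_i)<0<\ell(\Phi^{n+1})$ for all $i$. Let $\varphi$ be a smooth convex function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. The same stages solve (3) for the energy $F+C\varphi\circ\ell$. For large $C$, this contradicts (2).

Now define

$$Y_0=1,\qquad Y_i(\zeta)=\big((I-\zeta\mathbf A)^{-1}\mathbf 1\big)_i,\qquad Y_*(\zeta)=1+\zeta\,\mathbf b^T(I-\zeta\mathbf A)^{-1}\mathbf 1.$$

These functions have the common denominator $\det(I-\zeta\mathbf A)$ and numerators of degree at most $s$. Take $\Delta t=1$, $\Phi^n=(1,\dots,1)^T$, and a diagonal quadratic energy with $s+1$ distinct small positive eigenvalues.

The convex hull property gives $\gamma_0,\dots,\gamma_s\ge0$ with sum $1$ such that $Y_*=\sum_i\gamma_iY_i$ at $s+1$ points. This identity therefore holds for all $\zeta$. Comparing Taylor coefficients, we get

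$$\sum_{i=1}^s\gamma_i(\mathbf A^r\mathbf 1)_i=\frac1{r!}\qquad(1\le r\le p). \tag{36}$$

If $p\ge2s$, the $c_i$ are the Gauss nodes, which are smaller than $1$. This contradicts (36) for $r=1$.

Let $p=2s-1$ and $s\ge3$. The quadrature is exact up to degree $2s-2$, so its nodes are distinct and its weights are positive. Put $\mathbf t_m=\mathbf A\mathbf c^{m-1}-\mathbf c^m/m$, with powers taken componentwise. The order conditions give

$$\sum_ib_ic_i^r(\mathbf t_m)_i=0\qquad\text{for }r+m\le2s-2.$$

Hence $\mathbf t_m=0$ for $m\le s-1$, and $\mathbf t_s$ is a multiple of $(P_{s-1}(c_i))_i$.

With $c_0=0$, the cases $r=1,2$ of (36) now give $\sum_{i=0}^s\gamma_i(c_i-1)^2=0$. So $\gamma_n=1$ for an index $n$ with $c_n=1$, and the quadrature is the Radau rule.

The case $r=s$ of (36) gives $(\mathbf t_s)_n=0$. Since $P_{s-1}(1)=1$, we conclude that $\mathbf t_s=0$. The method is thus the collocation method at the Radau nodes. □

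**Corollary 8.** *Let $1\le p\le9$ or $p\ge2s_0-2$. Among RK methods of order at least $p$ that are unconditionally energy stable for convex problems, the least number of stages is $\lceil(p+1)/2\rceil$.*

**Proof.** Theorem 7 gives the lower bound, and Theorem 3 shows that it is attained. □

## 5. Coefficient matrices with up to five stages

For $s\le5$, the Radau IIA methods satisfy the positive definite condition of [1] itself. Let $\mathbf T_s=\widetilde{\mathbf A}+\widetilde{\mathbf A}^T$, where $\tilde a_{mi}=\int_{I_m}l_i$. Then $\mathbf T_1=(2)$ and

$$\mathbf T_2=\begin{pmatrix}\frac56&\frac14\\[2pt]\frac14&\frac23\end{pmatrix}.$$

The next three matrices, rounded to three decimals, are

$$\mathbf T_3=\begin{pmatrix}0.394&0.132&0.006\\0.132&0.715&0.155\\0.006&0.155&0.305\end{pmatrix},\qquad 
\mathbf T_4=\begin{pmatrix}0.226&0.081&0.008&-0.006\\0.081&0.494&0.126&0.008\\0.008&0.126&0.474&0.100\\-0.006&0.008&0.100&0.173\end{pmatrix},$$

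$$\mathbf T_5=\begin{pmatrix}0.146&0.054&0.005&-0.008&0.004\\0.054&0.346&0.098&0.012&-0.008\\0.005&0.098&0.408&0.103&0.005\\-0.008&0.012&0.103&0.325&0.068\\0.004&-0.008&0.005&0.068&0.111\end{pmatrix}.$$

In each displayed row, the diagonal entry exceeds the sum of the absolute values of the other entries by at least $0.026$. Rounding changes this margin by at most $0.0025$. The exact matrices are therefore strictly diagonally dominant, and hence positive definite. By Remark 1 and Lemma 2, this completes the proof of Theorem 3.

**Remark 3.** Five stages thus give order nine, compared with order four for the five-stage table in [1]. That table is diagonally implicit, whereas Radau IIA is fully implicit. Our optimality statement concerns the number of stages, and not the cost of solving the stage equations.

## 6. Conclusions

We showed that Radau IIA methods with at most five stages, or with sufficiently many stages, dissipate every convex energy for every time step. For these stage numbers, they attain the largest order that any unconditionally energy stable RK method can have. They also dissipate semiconvex energies under a step restriction that is independent of the stiffness and of the number of stages.

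The weights constructed in Section 3 are asymptotic, and we have not proved stability for $5<s<s_0$. The matrices in Section 5 suggest that the positive definite condition of [1] may hold for every Radau IIA method. A proof of this would close the gap.
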